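# Reducing Multi-Stop Routing with Vehicle-Customer Coordination to Single Stops

Claude

*Autonomous unpublished manuscript*

When customers can walk to meet a vehicle, the stops of a route must be placed jointly, because each stop affects how long later customers have to walk. Zhang, Jacquillat, Wang and Wang (2023) state that, for a fixed customer sequence and a differentiable norm or the $\ell_1$ norm, this problem can be solved from any feasible start by repeatedly solving single-stop problems. This paper gives a short proof of that statement for every norm, using a different iteration. First, we derive one inequality from the Lagrange multipliers of a single stop. Second, we cut the route at waypoints between the stops and add up these inequalities. The sum shows that subgradient steps on the waypoints drive the best feasible cost to the optimum, with error $O(\log L/\sqrt L)$ after $L$ passes. Finally, we show that the iteration had to be changed: the original coordinate descent can halt at a suboptimal solution in both the $\ell_2$ and $\ell_1$ norms, however ties are broken. Its halting points are optimal whenever the norm is differentiable at each leg joining two consecutive customer stops.

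*Key words:* Vehicle-customer coordination; Primal decomposition; Subgradient method; Coordinate descent.

## 1. Introduction

A ride-sharing vehicle can save time by meeting its customers a short walk from their homes. Even when the order of the visits is fixed, the meeting points interact. Moving one of them changes two legs of the route, and it also changes how far every later customer can walk before the vehicle arrives.

Zhang et al. (2023) call this problem *Multiple Stop Optimization with Vehicle-Customer Coordination* (MSO–VCC), and they call its one-customer case SSO–VCC. Their main theorem (Theorem 1) asserts that repeated solution of SSO–VCC problems solves MSO–VCC to optimality from any feasible start. It covers the $\ell_1$ norm and differentiable norms, which we take to mean norms differentiable away from the origin. Their argument is an induction on the number of stops, applied to a nested coordinate descent. The $\ell_1$ norm requires a separate perturbation argument with four cases and many subcases.¹

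The goal of this paper is a short proof of that theorem. We let the single-stop problems end at free *waypoints* instead of at the neighboring stops. The paper has three parts:

- *Single stop* (Section 3). The multipliers of an optimal stop bound how the arrival time responds to changes in the origin, the departure time and the destination (Lemma 1).
- *Multiple stops* (Section 4). These bounds telescope along the route and tell us how to move the waypoints. Each iteration solves one SSO–VCC problem per customer and produces a feasible route. For every norm, feasible start and tie-breaking rule, the best cost converges to the optimum at an explicit rate (Theorem 1).
- *Coordinate descent* (Section 5). The original iteration can halt at a suboptimal solution in both the $\ell_2$ and $\ell_1$ norms (Proposition 1). Its halting points are optimal if the norm is differentiable at each leg between consecutive customer stops (Proposition 2).

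The theorem therefore holds as stated, but the accompanying guarantee for the original algorithm does not. We understand "solved to optimality" as convergence to the global optimum, with exact optimality if the iteration stops. Neither the original argument nor ours proves finite termination in the continuous plane.

The proof of Theorem 1 consists of one lemma and three short claims. It treats all norms at once and needs no perturbation or geometric case analysis. Its only outside ingredient is the Lagrange multiplier rule, applied to a problem with three constraints.

¹ Numbered items of Zhang et al. (2023) refer to their manuscript and its electronic companion.

## 2. Literature Review

**Routing with flexible stops.** Gambella et al. (2018) introduce vehicle routing with customers who move to meet the vehicle. Paradowski et al. (2026) solve that problem by branch-price-and-cut, evaluating each customer sequence as one second-order cone program. The model used here, and the idea of reducing it to single stops, come from Zhang et al. (2023). We know of no other proof of their theorem, and we assume none of their results.

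**Coordinate descent for touring regions.** If walking time is ignored, MSO–VCC asks for a shortest path through an ordered list of balls. Moving one visit point at a time is the principle of rubberband algorithms (Li and Klette 2011). Birgin et al. (2026) derive its convergence for Euclidean disks from a theorem of Grippo and Sciandrone (2000), assuming that consecutive disks are disjoint. Birgin and Ertel (2026) do the same for convex polygons. These short arguments do not cover overlapping regions, walking times or the $\ell_1$ norm. Birgin et al. (2026) also observe that coincident visit points can freeze the method, and they choose among tied minimizers to separate such points. Our counterexamples use the same mechanism with unique minimizers, so that no tie-breaking rule helps.

**Decomposition and subgradient methods.** Our tools are classical. Fixing the linking variables and updating them from subproblem multipliers is primal decomposition (Geoffrion 1970). Our backward product of multipliers is the usual adjoint recursion of optimal control. The last step of the proof is the standard analysis of the subgradient method (Shor 1985). Mordukhovich et al. (2012) and Choudhary et al. (2026) apply that method to Euclidean distance problems over fixed convex sets. Our contribution is to choose the linking variables so that every subproblem is exactly an SSO–VCC problem and every iterate is feasible.

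## 3. Single Stop Optimization with Vehicle-Customer Coordination

Let $\|\cdot\|$ be any norm on $\mathbb R^2$. We choose the unit of time so that the vehicle has speed $1$. A customer is at home $H$ at time $0$, walks at speed $S\in(0,1)$, and accepts a walk of length at most $W\ge0$. The vehicle leaves $P$ at time $t\ge 0$, meets the customer at location $M$ and time $v$, and continues to $Q$. The problem $\mathrm{SSO}(P,t,Q)$ minimizes its arrival time:

$$
\min_{M,v}\; T=v+\|Q-M\| \quad\text{s.t.}\quad v\ge t+\|M-P\|,\quad v\ge \frac{\|M-H\|}{S},\quad \|M-H\|\le W. \tag{1}
$$

An optimum exists, since $M$ ranges over a compact ball and the smallest feasible $v$ is continuous in $M$.

### 3.1. Optimality certificates

Write the subdifferential of the norm at $x$ as

$$
N(x)=\{u\in\mathbb R^2:\ u\cdot x=\|x\|,\ \ u\cdot y\le\|y\|\text{ for all }y\}.
$$

This set is nonempty and convex, and $N(x/2)=N(x)$. Where the norm is differentiable, it contains only the gradient.

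A *certificate* for a feasible pair $(M,v)$ consists of numbers $\lambda\in[0,1]$, $\mu\ge0$ and vectors $u\in N(M-P)$, $w\in N(Q-M)$, $n\in N(M-H)$ such that

$$
w-\lambda u=\Big(\frac{1-\lambda}{S}+\mu\Big)n, \tag{2}
$$

$$
\lambda\big(v-t-\|M-P\|\big)=(1-\lambda)\Big(v-\frac{\|M-H\|}{S}\Big)=\mu\big(W-\|M-H\|\big)=0. \tag{3}
$$

In the Euclidean norm, for legs of positive length, $u$ and $w$ are the headings of the vehicle before and after the stop. The number $\lambda$ is the marginal cost of a later departure. Lemma 1 shows that a certificate also bounds every other trip serving the same customer. The proofs for this section are in Appendix A.

**LEMMA 1.** *(a) Every optimal solution of (1) has a certificate.*

*(b) Let $(M,v)$ be feasible for $\mathrm{SSO}(P,t,Q)$, with arrival time $T$ and a certificate. For the same customer, let $T'$ be the arrival time of any feasible solution of any problem $\mathrm{SSO}(P',t',Q')$. Then*

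$$
T'-T-w\cdot(Q'-Q)\ \ge\ \lambda\big[t'-t-u\cdot(P'-P)\big]. \tag{4}
$$

*In particular, $(M,v)$ is optimal.*

### 3.2. Recovering a certificate from an optimal stop

A single-stop routine only needs to return an optimal stop, because a certificate can then be recovered from (2)–(3). The next lemma handles the degenerate cases of this computation. It is not needed for the convergence proof. Its first assertion is Lemma 1 of Zhang et al. (2023), which we reprove.

**LEMMA 2.** *Let $(M,v)$ be optimal for (1). Then $v=t+\|M-P\|$. If $T=t+\|Q-P\|$, a certificate is given by $\lambda=1$, $\mu=0$, any $u=w\in N(Q-P)$ and any $n\in N(M-H)$. If $T>t+\|Q-P\|$ and $W>0$, then $M\notin\{P,Q,H\}$.*

For $W=0$, the proof of Lemma 1 gives an explicit certificate. In the remaining case of Lemma 2, a differentiable norm determines $u,w,n$ as gradients, which leaves linear conditions on $\lambda$ and $\mu$. For the $\ell_1$ norm, every $N(x)$ is a box. The conditions are then linear equations and inequalities in $\lambda$, $\mu$, $w$, $\lambda u$ and the right side of (2). In both settings the system has fixed size.

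## 4. Multiple Stop Optimization with Vehicle-Customer Coordination

The vehicle now leaves $O$ at time $\bar v\ge0$, serves customers $1,\dots,K$ in this order, and ends at $D$. Customer $k$ has data $H_k,S_k,W_k$, and $\mathrm{SSO}_k$ denotes problem (1) for that customer. With $M_0=O$, $v_0=\bar v$ and $M_{K+1}=D$, the problem is

$$
\begin{aligned}
[\text{MSO–VCC}]\qquad Z^*=\min\ \ &v_{K+1}\\
\text{s.t.}\ \ &v_k\ge v_{k-1}+\|M_k-M_{k-1}\|, &&k=1,\dots,K+1,\\
&v_k\ge \|M_k-H_k\|/S_k,\quad \|M_k-H_k\|\le W_k, &&k=1,\dots,K.
\end{aligned}\tag{5}
$$

Visiting every home is feasible, and the feasible solutions of cost at most a given value form a compact set. The minimum is therefore attained.

**Waypoint algorithm.** Fix $Q_0=O$ and $Q_K=D$. For $1\le k<K$, we ask the vehicle to pass through a waypoint $Q_k\in\mathbb R^2$ between customers $k$ and $k+1$, and we write $\mathbf Q=(Q_1,\dots,Q_{K-1})$. The waypoints are unconstrained, and they split the route into $K$ single-stop problems. The *midpoints* of a feasible solution are the waypoints $Q_k=(M_k+M_{k+1})/2$, $1\le k<K$.

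The vehicle enters $Q_k$ with heading $w_k$ and leaves it with heading $u_{k+1}$. Algorithm 1 moves each waypoint so as to straighten this corner.

---

**Algorithm 1** Waypoint algorithm for MSO–VCC.

**Input:** a feasible solution and a step parameter $h>0$.

Take the input solution as the incumbent and its midpoints as $\mathbf Q$. For $l=1,2,\dots$:

1. *Forward pass.* Set $t_0=\bar v$. For $k=1,\dots,K$, solve $\mathrm{SSO}_k(Q_{k-1},t_{k-1},Q_k)$. Record an optimum $(M_k,v_k)$, its arrival time $t_k$, and the entries $\lambda_k,u_k,w_k$ of a certificate.
2. *Incumbent.* If $t_K$ is below the incumbent's cost, replace the incumbent by these stops, with $v_{K+1}=t_K$.
3. *Backward pass.* Set $\Lambda_K=1$ and $\Lambda_{k-1}=\lambda_k\Lambda_k$ for $k=K,\dots,1$. Let $\mathbf g=(g_1,\dots,g_{K-1})$, where $g_k=\Lambda_k(w_k-u_{k+1})$.
4. *Update.* If $\mathbf g=0$, stop. Otherwise set $\mathbf Q\leftarrow\mathbf Q-(h/\sqrt l)\,\mathbf g$.

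---

Let $\kappa=\max\{\|x\|:\|x\|_2=1\}$, so that $\kappa=1$ for $\ell_2$ and $\kappa=\sqrt2$ for $\ell_1$. Let $\mathbf Q^*$ be the midpoints of a fixed optimal solution, and let $R$ be the Euclidean distance from the initial $\mathbf Q$ to $\mathbf Q^*$.

**THEOREM 1.** *Let $\|\cdot\|$ be any norm on $\mathbb R^2$. Run Algorithm 1 from any feasible solution, with any choice of single-stop optima and certificates. The incumbent is always feasible, and its cost never increases. If the algorithm stops, the incumbent is optimal. Otherwise, its cost $Z_L$ after $L$ iterations satisfies*

$$
0\le Z_L-Z^*\le\frac{R^2+4K\kappa^2h^2(1+\ln L)}{2h\sqrt L}. \tag{6}
$$

*Hence $Z_L\to Z^*$, and every limit point of the incumbents is optimal.*

OUTLINE OF THE PROOF (FULL PROOF IN APPENDIX B). There are three steps.

1. *Each forward pass is feasible.* This follows from the triangle inequality.
2. *Each forward pass satisfies $t_K-Z^*\le\mathbf g\cdot(\mathbf Q-\mathbf Q^*)$.* We apply (4) to each customer and add the results with weights $\Lambda_k$.
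3. *The bound (6) holds.* Up to a term quadratic in the step size, each update reduces $\|\mathbf Q-\mathbf Q^*\|_2^2$ in proportion to the optimality gap. $\square$

**Discussion.** Every feasible solution places stop $k$ within $W_k$ of $H_k$. For the $\ell_1$ and $\ell_2$ norms, this gives $R^2\le\sum_{k<K}(W_k+W_{k+1})^2$. Thus (6) tells us in advance how many iterations suffice for a given tolerance. The cost of an individual pass may exceed that of the previous pass, which is why the algorithm keeps an incumbent.

## 5. Coordinate Descent with Vehicle-Customer Coordination

The iteration of Zhang et al. (2023) replaces one stop at a time by an optimum between the two neighboring stops. Call a feasible solution *coordinatewise optimal* if $v_{K+1}=v_K+\|D-M_K\|$ and each $(M_k,v_k)$ solves $\mathrm{SSO}_k(M_{k-1},v_{k-1},M_{k+1})$. When their iteration halts with zero tolerance, its solution is of this kind. Their updates exclude waiting by the vehicle, which makes no difference by Lemma 2.

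Proposition 1 shows that such a solution need not be optimal. The proofs for this section are in Appendix C.

**PROPOSITION 1.** *For the $\ell_2$ norm with $K=2$, and for the $\ell_1$ norm with $K=4$, there is an instance with a coordinatewise optimal solution that is not optimal. In this solution, each stop is the unique optimum of its single-stop problem, and stops $2,\dots,K$ are jointly optimal given the first stop.*

Started at these solutions, neither the recursion in their Equation (11) nor the main loop of their Algorithm 1 moves any stop. The tie-breaking rule in their Remark 1 has no effect, since there are no ties. Both examples contain coincident stops. Claim 3 of their proof differentiates the route length, which is impossible at a leg of length zero. For the $\ell_1$ norm, coincident stops are among the subcases omitted from the proof of their Lemma EC.2. The examples do not indicate how often such failures occur after their warm start.

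The original optimality guarantee does hold under a condition on the final route.

**PROPOSITION 2.** *A coordinatewise optimal solution is optimal if the norm is differentiable at $M_{k+1}-M_k$ for every $k=1,\dots,K-1$.*

For a differentiable norm, the condition says that consecutive customer stops are distinct. For the $\ell_1$ norm, it says that they differ in both coordinates.

## 6. Conclusion

For any norm, MSO–VCC can be solved to any accuracy by a convergent iteration over single-stop problems. Once the route is cut at free waypoints, the proof reduces to one multiplier inequality and two telescoping sums.

We report no computations and do not claim that the waypoint algorithm is faster than coordinate descent. The two methods can be combined. If coordinate descent halts at a solution covered by Proposition 2, that solution is optimal. Otherwise, it is a valid starting point for Algorithm 1.

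## Appendix A: Proofs for the Single-Stop Problem (Section 3)

We use the multiplier rule in the following form (Rockafellar 1970, Theorems 28.2 and 28.3). Let $f_0,\dots,f_m$ be finite convex functions on $\mathbb R^d$, and suppose that some point satisfies $f_i<0$ for all $i\ge1$. If $z$ minimizes $f_0$ subject to $f_i\le0$ for all $i\ge 1$, then there are $\alpha_i\ge0$ with $\alpha_if_i(z)=0$ and $0\in\partial f_0(z)+\sum_{i\ge1}\alpha_i\,\partial f_i(z)$.

### Proof of Lemma 1

(a) Suppose that $W>0$. Taking $M=H$ and $v$ large satisfies all three constraints of (1) strictly. An optimum therefore has multipliers $\lambda,\lambda',\mu\ge0$, in the order of the constraints. Stationarity in $v$ gives $\lambda'=1-\lambda$, so complementary slackness is (3). Stationarity in $M$ gives

$$
w=\lambda u+\frac{1-\lambda}{S}\,n_1+\mu\, n_2
$$

for some $u\in N(M-P)$, $w\in N(Q-M)$ and $n_1,n_2\in N(M-H)$. Since $N(M-H)$ is convex, we obtain (2) by taking for $n$ the weighted average of $n_1$ and $n_2$. If both weights vanish, take $n=n_1$.

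If $W=0$, then $M=H$ and $v=t+\|H-P\|$. Take any $u\in N(M-P)$ and $w\in N(Q-M)$, and set $\lambda=1$, $\mu=2$ and $n=(w-u)/2\in N(0)$.

(b) Let $(M',v')$ be the feasible solution with arrival time $T'$. By feasibility and the definition of $N$,

$$
\begin{aligned}
v'&\ge t'+u\cdot(M'-P'), &\qquad v'&\ge n\cdot(M'-H)/S,\\
0&\ge n\cdot(M'-H)-W, & T'-v'&\ge w\cdot(Q'-M').
\end{aligned}
$$

Give the first row the weights $\lambda$ and $1-\lambda$, give the second row the weights $\mu$ and $1$, and add. The terms in $v'$ cancel, and those in $M'$ cancel by (2). We are left with

$$
T'\ge\lambda(t'-u\cdot P')+w\cdot Q'+C,\qquad\text{where } C=-(w-\lambda u)\cdot H-\mu W.
$$

For the unprimed data and solution, each of the four inequalities that has positive weight is an equality, by (3) and the choice of $u,w,n$. Hence $T=\lambda(t-u\cdot P)+w\cdot Q+C$. Subtracting gives (4). Taking $(P',t',Q')=(P,t,Q)$ gives $T'\ge T$, so $(M,v)$ is optimal. $\square$

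### Proof of Lemma 2

Take a certificate from Lemma 1. If $v>t+\|M-P\|$, then (3) gives $\lambda=0$ and $\|M-H\|=Sv>0$. By (2),

$$
w\cdot(M-H)=(1/S+\mu)\|M-H\|>\|M-H\|,
$$

which contradicts $w\in N(Q-M)$. Hence $v=t+\|M-P\|$ and $T=t+\|M-P\|+\|Q-M\|$.

Suppose that $T=t+\|Q-P\|$. Any $u\in N(Q-P)$ then satisfies $u\cdot(M-P)+u\cdot(Q-M)=\|M-P\|+\|Q-M\|$. This forces $u\in N(M-P)\cap N(Q-M)$, and the stated certificate satisfies (2)–(3).

Finally, suppose that $T>t+\|Q-P\|$ and $W>0$. The formula for $T$ shows that $M\notin\{P,Q\}$, so $v>0$. If $M=H$, then (3) gives $\lambda=1$ and $\mu=0$, and (2) gives $u=w$. Then $T=t+u\cdot(Q-P)\le t+\|Q-P\|$, a contradiction. $\square$

## Appendix B: Proof of Theorem 1 (Section 4)

**Claim 1: Each forward pass yields a feasible solution of cost $t_K$.**

The walking constraints in (5) are part of the single-stop problems. We have $t_k=v_k+\|Q_k-M_k\|$ for $k=0,\dots,K$. For $k=1,\dots,K$, the triangle inequality therefore gives

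$$
v_k\ge t_{k-1}+\|M_k-Q_{k-1}\|\ge v_{k-1}+\|M_k-M_{k-1}\|.
$$

Also $v_{K+1}=t_K=v_K+\|D-M_K\|$, which proves the claim. By Step 2, the incumbent stays feasible and its cost never increases.

**Claim 2: Each forward pass satisfies**

$$
t_K-Z^*\le\mathbf g\cdot(\mathbf Q-\mathbf Q^*). \tag{7}
$$

Let $(M_k^*,v_k^*)_k$ be the optimal solution with midpoints $\mathbf Q^*$. Set $Q_0^*=O$, $Q_K^*=D$ and $t_k^*=v_k^*+\|Q_k^*-M_k^*\|$, so that $t_0^*=\bar v$ and $t_K^*\le Z^*$. For $k=1,\dots,K$, the point $Q_{k-1}^*$ lies on the segment from $M_{k-1}^*$ to $M_k^*$. Therefore

$$
t_{k-1}^*+\|M_k^*-Q_{k-1}^*\|=v_{k-1}^*+\|M_k^*-M_{k-1}^*\|\le v_k^*.
$$

Thus $(M_k^*,v_k^*)$ is feasible for $\mathrm{SSO}_k(Q_{k-1}^*,t_{k-1}^*,Q_k^*)$, with arrival time $t_k^*$.

Write $\delta_k=t_k^*-t_k$ and $\Delta_k=Q_k^*-Q_k$. Apply (4) to customer $k$, multiply by $\Lambda_k\ge0$, and use $\lambda_k\Lambda_k=\Lambda_{k-1}$:

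$$
\Lambda_k\delta_k-\Lambda_{k-1}\delta_{k-1}\ \ge\ \Lambda_k\,w_k\cdot\Delta_k-\Lambda_{k-1}\,u_k\cdot\Delta_{k-1}.
$$

Sum over $k=1,\dots,K$. Since $\delta_0=0$, $\Delta_0=\Delta_K=0$ and $\Lambda_K=1$, we obtain

$$
Z^*-t_K\ \ge\ \delta_K\ \ge\ \sum_{k=1}^{K-1}\Lambda_k(w_k-u_{k+1})\cdot\Delta_k\ =\ \mathbf g\cdot(\mathbf Q^*-\mathbf Q).
$$

This is (7). If the algorithm stops, then $\mathbf g=0$, so $t_K\le Z^*$ and the incumbent is optimal. This includes $K=1$, where $\mathbf g$ has no entries.

**Claim 3: If the algorithm does not stop, then (6) holds.**

Any $u\in N(x)$ satisfies $\|u\|_2^2=u\cdot u\le\|u\|\le\kappa\|u\|_2$, so $\|u\|_2\le\kappa$. Since $0\le\Lambda_k\le1$, it follows that $\|\mathbf g\|_2^2\le4K\kappa^2$.

Let $\mathbf Q^{(l)}$ be the waypoints used in iteration $l$. For $l\le L$, the cost of that pass is at least $Z_L$. Expanding the square and using (7) gives

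$$
\|\mathbf Q^{(l+1)}-\mathbf Q^*\|_2^2\ \le\ \|\mathbf Q^{(l)}-\mathbf Q^*\|_2^2-\frac{2h}{\sqrt l}\,(Z_L-Z^*)+\frac{4K\kappa^2h^2}{l}.
$$

Sum over $l=1,\dots,L$. Claim 1 gives $Z_L\ge Z^*$, and we have $\sum_{l\le L} l^{-1/2}\ge\sqrt L$ and $\sum_{l\le L}l^{-1}\le1+\ln L$. Hence

$$
0\le R^2-2h\sqrt L\,(Z_L-Z^*)+4K\kappa^2h^2(1+\ln L),
$$

which is (6). The feasible set is closed, so every limit point of the incumbents is feasible and has cost $Z^*$. $\square$

## Appendix C: Proofs for Coordinate Descent (Section 5)

### Proof of Proposition 1

In both instances, take $\bar v=10$ and $S_k=1/2$. All walking limits will be at most $5$, so the walking-time constraints are redundant. The vehicle does not wait, and the cost of a route is $10$ plus its length.

In the solutions below, every stop coincides with one of its two neighbors, so it causes no detour between them. The optimal locations for its single-stop problem are therefore the points of the walking ball that lie on a shortest path between those neighbors.

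*The $\ell_2$ norm.* Let $O=D=(0,10)$, $H_1=H_2=(0,0)$ and $W_1=W_2=5$. Put both stops at $p=(3,4)$.

For either customer, the shortest path between the neighbors is the segment from $p$ to $O$. For $\theta>0$,

$$
\|p+\theta(O-p)\|_2^2=25+30\theta+45\theta^2>25.
$$

The segment thus meets the walking disk only at $p$, which is the unique single-stop optimum. After the first stop, the route goes straight to $D$, which is optimal. However, the route has length $2\sqrt{45}$, while placing both stops at $(0,5)$ gives length $10<2\sqrt{45}$.

*The $\ell_1$ norm.* Let $O=D=(2,0)$, $H_1=H_2=(0,-3)$, $H_3=H_4=(0,3)$ and $W_k=2$ for all $k$. Put $M_1=M_2=p=(1,-2)$ and $M_3=M_4=(1,2)$.

The points on shortest $\ell_1$ paths between two points form the axis-parallel rectangle that they span. This rectangle is $[1,2]\times[-2,0]$ for customer 1 and $\{1\}\times[-2,2]$ for customer 2. On both rectangles,

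$$
\|(x,y)-(0,-3)\|_1=x+y+3\ge2,
$$

with equality only at $p$. Hence $p$ is the unique optimum for customers 1 and 2. The reflection $y\mapsto-y$ handles customers 4 and 3.

From $p$, reaching the walking ball of customer 3 takes length at least $\|H_3-p\|_1-2=4$. Going from the ball of customer 4 to $D$ takes at least $\|D-H_4\|_1-2=3$. The route has length $7$ after its first stop, so the later stops are jointly optimal.

The whole route has length $3+4+3=10$. The feasible stops $M_1=M_2=(0,-1)$ and $M_3=M_4=(0,1)$ give length $3+2+3=8$. $\square$

### Proof of Proposition 2

By Lemma 1(a), each $(M_k,v_k)$ has a certificate for $\mathrm{SSO}_k(M_{k-1},v_{k-1},M_{k+1})$. Let $\mathbf Q$ be the midpoints of the solution, and set $t_k=v_k+\|Q_k-M_k\|$ for $k=0,\dots,K$. Halving a leg does not change its set $N(\cdot)$, and

$$
t_{k-1}+\|M_k-Q_{k-1}\|=v_{k-1}+\|M_k-M_{k-1}\|.
$$

Thus $(M_k,v_k)$ is feasible for $\mathrm{SSO}_k(Q_{k-1},t_{k-1},Q_k)$ and keeps the same certificate. By Lemma 1(b), the solution is a valid outcome of a forward pass, with $t_K=v_{K+1}$.

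For $1\le k<K$, both $w_k$ and $u_{k+1}$ belong to $N(M_{k+1}-M_k)$, which is a single point by hypothesis. Hence $\mathbf g=0$, and (7) gives $v_{K+1}\le Z^*$. $\square$
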